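# Path Counts Stabilize MemQ: Graph-Independent Convergence Bounds over Provenance DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

MemQ values the memories of an LLM agent by sending TD errors along the backward paths of a provenance DAG and dividing by the number of paths. Its convergence theorem is asymptotic and concerns one fixed graph. It leaves open how long learning takes and how large the errors become in a large memory store. We answer both questions. When all paths are kept, the error never exceeds its initial size by more than a factor that depends only on the discount. This holds for **every DAG, every trace decay, and every stable constant step size**, although the update need not be a maximum-norm contraction. The convergence time is then determined on each graph up to discount-dependent constants. Truncating paths even one level early destroys this guarantee. For truncated traces we prove matching worst-case bounds on the convergence time, and show that the intermediate error can be exponential in the number of memories. We also extend convergence to clipped updates, to growing DAGs with limited reuse, and to adaptively sampled replay.

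## 1 Introduction

An agent built on a frozen language model can improve by storing experience and learning which entries deserve retrieval. MemQ (Liao et al., 2026) adds structure to this process. It links each new memory to the memories retrieved when it was written, and passes TD errors backward along these links.

The main theorem of Liao et al. (their Theorem A.1) treats unclipped replay on a fixed DAG. The update matrix is triangular with positive diagonal, so full-buffer iteration converges to the Bellman solution. Stationary sampled replay converges to the zero of its mean update.

What remains unknown is *how the guarantee scales with the memory store*. The eigenvalues of a triangular matrix say little about its powers before the asymptotic regime. The usual contraction proof for TD($\lambda$) is also unavailable, because MemQ sums over paths and the total weight at depth $d$ can grow exponentially in $d$.

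We show that path-count normalization compensates for this growth on every graph, provided that no path is dropped. The paper makes three contributions:

1. **A graph-independent bound.** For complete traces, we bound the error at every iteration with a prefactor that is independent of size, depth, and degrees (Theorem 1).
2. **The cost of truncation.** For arbitrary path lengths, we give a finite-time bound that also permits clipping. Lower bounds show that its depth dependence is optimal and that completeness is necessary in Theorem 1 (Theorem 2).
3. **Growth and sampling.** We prove convergence on adaptively growing DAGs under a reuse condition that is tight within a factor of two (Theorem 3). We also show that the known sampled limit can be arbitrarily biased, and prove a finite-sample bound for a corrected normalization (Theorem 4).

## 2 Related Works

### 2.1 Value Learning for Agent Memory

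MemRL (Zhang et al., 2026) analyzes a moving average of rewards for each memory, and Simsek (2026) proves convergence of per-memory success statistics. Neither involves credit along provenance paths. CoEvo-Mem (Ye et al., 2026) propagates credit over a memory graph and takes a maximum within each traversal to control path multiplicity. The closest work is Liao et al. (2026), whose model, matrix factorization, and fixed point we use. We know of no earlier graph-independent or matching finite-time bounds for their update.

### 2.2 Traces and Transient Stability

Source traces (Pitis, 2018) precondition TD errors by powers of a stochastic matrix, which yields a contraction. Harutyunyan et al. (2016) obtain contraction for uncorrected off-policy traces when $\lambda$ is small. Daley et al. (2024) bound the contraction modulus through differences of trace weights and show that increasing weights can cause divergence. Our upper bounds in Theorems 2 and 3 combine that regrouping with standard weighted maximum norms (Bertsekas & Tsitsiklis, 1996).

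General finite-time results for linear stochastic approximation, such as Durmus et al. (2021), depend on the conditioning of a Lyapunov matrix, so they do not by themselves give bounds that are uniform over graphs. Uniformity in network size is studied in control as string stability (Swaroop & Hedrick, 1996). From control we borrow the peak-gain inequality of Boyd & Doyle (1987). Our layered examples use the symbol of a triangular Toeplitz matrix, as in Reichel & Trefethen (1992). The main new ingredient is a summation over provenance paths that allows a different frequency on each path.

## 3 Problem Formulation

**Provenance replay.** A finite buffer contains records $(A_j,c_j,R_j)$ with $|R_j|\le R_{\max}$. Record $j$ retrieves the set $A_j$ and creates its own memory $c_j$, which is newer than every member of $A_j$. A memory is *nonterminal* if it has been retrieved. Terminal memories have fixed scores bounded by $G_{\max}$. Write $v_c(q)$ for $q_c$ if $c$ is nonterminal, and for the score of $c$ otherwise.

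Let $B$ be the parent-to-child adjacency matrix of the $n$ nonterminal memories, and let $n_u\ge1$ count the retrievals of $u$. Put $D_n=\operatorname{diag}(n_u)$ and $P=D_n^{-1}B$, so that $P$ is substochastic. Fix $\gamma\in(0,1)$, $\lambda\in[0,1]$, and $\beta=\gamma\lambda$. (At $\gamma=0$ the coordinates decouple.) For a set $\mathcal L\ni0$ of path lengths, define

$$
W=\sum_{d\in\mathcal L}\beta^dB^d,\qquad N=\sum_{d\in\mathcal L}B^dD_n\mathbf 1,\qquad C=\operatorname{diag}(N).
$$

One *sweep* of MemQ is

$$
q_{t+1}=q_t+\operatorname{clip}\bigl(\alpha_tC^{-1}WD_n\bar\delta(q_t)\bigr),\qquad
\bar\delta_u(q)=\frac1{n_u}\sum_{j:u\in A_j}\bigl(R_j+\gamma v_{c_j}(q)-q_u\bigr).\tag{1}
$$

Clipping is coordinatewise to $[-\epsilon_{\rm clip},\epsilon_{\rm clip}]$, and $\epsilon_{\rm clip}=\infty$ means no clipping. The Bellman solution $q^\dagger$ is the unique zero of $\bar\delta$. Without clipping, the error $e_t=q_t-q^\dagger$ obeys

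$$
e_{t+1}=(I-\alpha_tH)e_t,\qquad H=C^{-1}WD_n(I-\gamma P).
$$

**Graph parameters and objective.** The *depth* $L$ is the length of the longest path among nonterminal memories. Let $K$ be an upper bound on all $n_u$, and set

$$
x=\beta K,\qquad \kappa=\max_u N_u/n_u.
$$

Traces are *complete* if $\mathcal L\supseteq\{0,\dots,L\}$, and *truncated at $D$* if $\mathcal L=\{0,\dots,D\}$. Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm.

**Definition 1 (Overshoot and settling time).** For a constant step $\alpha$, the overshoot is $\sup_t\|(I-\alpha H)^t\|$. The settling time $T_\varepsilon$ is the least $T$ such that $\|(I-\alpha H)^t\|\le\varepsilon$ for all $t\ge T$.

## 4 Results

Four research questions organize the results. Formal statements and proofs are in Appendix A.

### 4.1 RQ1: Does MemQ remain stable as the DAG becomes large?

With complete traces, it does. The overshoot is at most $24(1-\sqrt\gamma)^{-7/2}$ on every DAG. For $\alpha\le1/2$ and $\varepsilon\le1/4$, every DAG satisfies

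$$
T_\varepsilon=\Theta_\gamma\Bigl(\frac\kappa\alpha\log\frac1\varepsilon\Bigr).
$$

The proof compares MemQ with $n$ uncoupled moving averages. At a given frequency, each path splits into an initial segment with large counts and a final segment with small counts. The gains on the first segment telescope into the transition probabilities of one random walk, and those on the second are controlled by a different random walk. Summing over exponentially many paths therefore costs only a polynomial in their length.

### 4.2 RQ2: What does truncation cost?

For $\beta>0$ and $D\ge1$, the overshoot is bounded over all DAGs of depth at most $L$ **if and only if $D\ge L$**. For $\beta K\ge2$ and $L\ge2D$, the settling time is

$$
O\Bigl(\frac\kappa\alpha\Bigl(L\log(\beta K)+\log\frac1\varepsilon\Bigr)\Bigr),
$$

and layered DAGs attain this bound up to a factor depending only on $D$. On these graphs the overshoot is exponential in $n$ as soon as $\beta K>1$.

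The LifeLongAgentBench configuration of Liao et al. has $D=4$, five retrieved memories, and $\beta=0.35$, so it admits such graphs with $\beta K=1.75$. This is a worst-case statement and does not describe their observed runs. Truncation does reduce $\kappa$, which can be exponential in $L$ for complete traces.

### 4.3 RQ3: Does MemQ converge while the DAG keeps growing?

Suppose that each memory is retrieved at most $K$ times. If $\beta K<(1+\gamma)/2$, every value converges under arbitrary adaptive growth, with or without clipping. If $\beta K>1$, some growth schedule makes the unclipped values unbounded. For $D=1$, convergence holds for all $\beta K<1$, so the threshold is exactly one.

### 4.4 RQ4: Does sampled replay learn the Bellman solution?

Not in general, when each epoch is normalized by its own path counts. Even under uniform sampling with three nonterminal memories, the limit can be arbitrarily far from $q^\dagger$. Full-buffer counts and importance weights remove this bias, and allow the sampling law to depend on the past. With complete traces and inclusion probabilities at least $p$, accuracy $\varepsilon$ relative to the value scale takes $\widetilde O_\gamma(\kappa/(p\varepsilon^2))$ epochs.

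## 5 Conclusion

Path-count normalization gives every-path credit a stability bound that is uniform over provenance DAGs, and truncation breaks it. Three limitations remain. Like the theorem of Liao et al., our analysis concerns replay, whereas their deployed algorithm uses each record in only one epoch. For growing DAGs, the range $(1+\gamma)/2\le\beta K\le1$ is unresolved when $D\ge2$, as is the point $\beta K=1$ when $D=1$. Finally, we have not optimized the dependence on $1-\gamma$.

## A Theoretical Analysis

### A.1 Preliminaries

Put $a_u=n_u/N_u\in[1/\kappa,1]$ and $\Omega=\operatorname{diag}(a_u)$. In chronological order, $H$ is upper triangular with diagonal $\Omega$. The newest nonterminal memory has $a_u=1$, so the stable constant steps are exactly $0<\alpha<2$.

**Peak-gain inequality (Boyd & Doyle, 1987).** Let $f(z)=\sum_{k\ge0}f_kz^{-k}$ be a ratio of polynomials whose denominator has degree $m$ and all roots in $|z|<r$. Then

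$$
\sum_{k\ge0}|f_k|r^{-k}\le(2m+1)\max_{|z|=r}|f(z)|.\tag{2}
$$

We recall the argument. Rescale to $r=1$. The Hankel matrices $(f_{i+j+1})_{i,j\ge0}$ and $(f_{i+j+2})_{i,j\ge0}$ have rank at most $m$ and $\ell^2$ operator norm at most $\max|f|$. The absolute diagonal sum of each is bounded by its trace norm, hence by $m\max|f|$. Adding $|f_0|\le\max|f|$ gives Eq. 2.

**Freedman's inequality (Freedman, 1975).** Suppose that finitely many martingale differences are bounded in absolute value by $b$, and that their conditional variances sum to at most $v$. With probability at least $1-2\exp(-\iota)$, their sum has absolute value at most $\sqrt{2v\iota}+2b\iota/3$.

### A.2 Convergence with Complete Traces

Set

$$
\eta=\frac{1-\gamma}4,\qquad M_\gamma=\frac{12}{(1-\sqrt\gamma)^{7/2}}.
$$

**Theorem 1 (Graph-independent convergence).** *Let traces be complete and $0<\alpha<2$. Let $\rho=\max_u|1-\alpha a_u|$ be the spectral radius of $I-\alpha H$, and put $r=1-\eta(1-\rho)$. The following hold on every DAG and for every $\lambda\in[0,1]$.*

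*(i) For all $t\ge0$,*

$$
\rho^t\le\|(I-\alpha H)^t\|\le2M_\gamma r^t.
$$

*(ii) For arbitrary steps $\alpha_k\in[0,1]$,*

$$
\prod_{k<t}\Bigl(1-\frac{\alpha_k}\kappa\Bigr)\le\Bigl\|\prod_{k<t}(I-\alpha_kH)\Bigr\|\le2M_\gamma\prod_{k<t}\Bigl(1-\frac{\eta\alpha_k}\kappa\Bigr).
$$

*(iii) For arbitrary perturbations $\zeta_t$ of the mean TD errors, let*

$$
e_{t+1}=(I-\alpha H)e_t+\alpha C^{-1}WD_n\zeta_t.\tag{3}
$$

*Define uncoupled averages by $y_0=(I-\beta C^{-1}BC)e_0$ and $y_{t+1}=(I-\alpha\Omega)y_t+\alpha\Omega\zeta_t$. Then $\|y_0\|\le2\|e_0\|$ and*

$$
\|e_t\|\le M_\gamma\max_{0\le k\le t}r^{t-k}\|y_k\|.
$$

**Proof.** We prove (iii) first. Completeness gives $W=(I-\beta B)^{-1}$ and

$$
N_u=n_u+S_u,\qquad S_u:=\sum_cB_{uc}N_c.\tag{4}
$$

In particular $\|C^{-1}BC\|\le1$, which gives the bound on $y_0$.

*Step 1: expansion over paths.* Write $\hat e=\sum_te_tz^{-t}$ as a formal series, and likewise $\hat y$ and $\hat\zeta$. Let

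$$
s=(z-1)/\alpha,\qquad X=D_n+sC,\qquad Y=I+\lambda sC.
$$

Transforming Eq. 3 and multiplying by $\alpha^{-1}(I-\beta B)C$ gives

$$
(X-\gamma BY)\hat e=\frac z\alpha Cy_0+D_n\hat\zeta=X\hat y.
$$

Since $B$ is strictly triangular, $\hat e=\Gamma\hat y$ with $\Gamma=\sum_{m=0}^L(\gamma X^{-1}BY)^m$. The entry $\Gamma_{iu}$ is the sum, over directed paths $p=(u_0,\dots,u_m)$ from $i$ to $u$, of

$$
f_p(z)=\gamma^m\prod_{l=0}^{m-1}\frac{1+\lambda sN_{u_{l+1}}}{n_{u_l}+sN_{u_l}}.
$$

The denominator has degree $m$. Its roots are among the numbers $\pi_u=1-\alpha a_u$, and $|\pi_u|\le\rho<r<1$.

*Step 2: one edge.* Fix $|z|=r$, and put $\chi=|z+1|/2>0$ and $\sigma=|s|/\chi$. For real $b_0,b_1$ and $b'=b_1-\alpha b_0/2$, we have $b_0+sb_1=b_0(z+1)/2+sb'$. Hence

$$
|b_0+sb_1|^2=\chi^2(b_0^2+\sigma^2b'^2)-\frac{b_0b'}\alpha(1-r^2).\tag{5}
$$

For a numerator, take $(b_0,b_1)=(1,\lambda N_c)$. Then $|b'|\le N_c$ and $b'\ge-\alpha/2$. Also $\chi^2(1+\sigma^2N_c^2)\ge\chi^2+|s|^2\ge(1+r^2)/2$. Therefore

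$$
|1+\lambda sN_c|^2\le\frac2{1+r^2}\chi^2(1+\sigma^2N_c^2)\le\frac{\chi^2(1+\sigma^2N_c^2)}{1-\eta},
$$

where the last step uses $(1+r^2)/2\ge r\ge1-\eta$.

For a denominator, take $(b_0,b_1)=(n_u,N_u)$, so that $b'\ge S_u$ by Eq. 4. We have $1-r\le\eta(1-|\pi_u|)$, and so

$$
|n_u+sN_u|=\frac{N_u}\alpha|z-\pi_u|\ge\frac{N_u}\alpha(1-\eta)(1-|\pi_u|).
$$

The term subtracted in Eq. 5 equals

$$
\frac{N_u^2}{2\alpha^2}(1-\pi_u^2)(1-r^2)\le\frac{2\eta N_u^2}{\alpha^2}(1-|\pi_u|)^2\le\frac{2\eta}{(1-\eta)^2}|n_u+sN_u|^2.
$$

Consequently

$$
\chi^2(n_u^2+\sigma^2S_u^2)\le\frac{1+\eta^2}{(1-\eta)^2}|n_u+sN_u|^2\le\frac{|n_u+sN_u|^2}{(1-\eta)^3}.
$$

Because $(1-\eta)^4\ge1-4\eta=\gamma$, the two estimates yield

$$
|f_p(z)|\le\gamma^{m/2}\psi_p(\sigma),\qquad
\psi_p(\sigma):=\prod_{l=0}^{m-1}\left(\frac{1+\sigma^2N_{u_{l+1}}^2}{n_{u_l}^2+\sigma^2S_{u_l}^2}\right)^{1/2}.\tag{6}
$$

*Step 3: summation over paths.* We claim that, for each starting vertex $i$,

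$$
\sum_{p\text{ from }i,\ |p|=m}\ \sup_{\sigma>0}\psi_p(\sigma)\le\sqrt3\,(m+1)^{3/2}.\tag{7}
$$

This is clear for $m=0$, so let $m\ge1$. Define $\Pi_{uc}=B_{uc}N_c/S_u$, with a zero row if $S_u=0$. Both $\Pi$ and $P$ are substochastic.

Given $p$ and $\sigma$, let $\tau$ be the largest $l\in\{1,\dots,m\}$ with $\sigma^2N_{u_l}^2>1/m$, or $\tau=0$ if there is none. For $l\ge\tau$, the $l$th factor of $\psi_p$ is at most $\sqrt{1+1/m}\,P_{u_lu_{l+1}}$.

For $l<\tau$, put $\phi_l=\sqrt{1+(\sigma N_{u_l})^{-2}}$, and define $\phi_\tau$ in the same way. Since $n_{u_l}\ge1$ and $S_{u_l}\le N_{u_l}$, the $l$th factor equals

$$
\frac{N_{u_{l+1}}}{S_{u_l}}\cdot\frac{\phi_{l+1}}{\sqrt{1+n_{u_l}^2(\sigma S_{u_l})^{-2}}}\le\Pi_{u_lu_{l+1}}\frac{\phi_{l+1}}{\phi_l}.
$$

If $\tau\ge1$, these ratios telescope to $\phi_\tau/\phi_0\le\sqrt{m+1}$. Using $(1+1/m)^m\le3$ and summing over the possible values of $\tau$, we obtain

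$$
\sup_{\sigma>0}\psi_p(\sigma)\le\sqrt{3(m+1)}\sum_{\tau=0}^m\ \prod_{l<\tau}\Pi_{u_lu_{l+1}}\prod_{\tau\le l<m}P_{u_lu_{l+1}}.
$$

For fixed $\tau$, the products sum over $p$ to $(\Pi^\tau P^{m-\tau}\mathbf 1)_i\le1$. This proves Eq. 7.

*Step 4: return to the time domain.* Write $\Gamma=\sum_k\Gamma_kz^{-k}$. Apply Eq. 2 to each $f_p$ separately. By Eqs. 6 and 7,

$$
\sum_k\sum_u|(\Gamma_k)_{iu}|r^{-k}\le2\sqrt3\sum_{m\ge0}(m+1)^{5/2}\gamma^{m/2}\le M_\gamma.
$$

The last inequality follows from Cauchy–Schwarz and $\sum_m(m+1)^j\gamma^{m/2}\le j!\,(1-\sqrt\gamma)^{-j-1}$ for $j=2,3$. Since $e_t=\sum_{k\le t}\Gamma_ky_{t-k}$, part (iii) follows.

With $\zeta=0$ we have $\|y_k\|\le2\rho^k\|e_0\|$, which gives the upper bound in (i). For (ii), expand

$$
\prod_{k<t}(I-\alpha_kH)=\prod_{k<t}\bigl[(1-\alpha_k)I+\alpha_k(I-H)\bigr]
$$

in powers of $I-H$. The coefficients are nonnegative, and (i) at $\alpha=1$ gives $\|(I-H)^j\|\le2M_\gamma(1-\eta/\kappa)^j$. Resumming proves the upper bound. Both lower bounds are moduli of eigenvalues. $\square$

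**Remark.** A one-step contraction in the maximum norm cannot give this result. Suppose that a memory has a single child, which has $K$ terminal children. Its row of $I-\alpha H$ has absolute sum $1+\alpha(\beta K-\gamma-1)/(K+1)>1$ whenever $\beta K>1+\gamma$.

### A.3 Truncation and Clipping

**Theorem 2 (Finite-time convergence and the cost of truncation).**

*(i) Let $\mathcal L$ be arbitrary, $\mu\in(0,1)$, and $\theta\ge\max\{1,x+(x+\gamma)/\mu\}$. If $\mathcal L=\{0,\dots,D\}$, it suffices that $\theta\ge\max\{1,\gamma/\mu,x+(x-\gamma)/\mu\}$. For steps $0\le\alpha_k\le2/(1+\mu)$, any $\epsilon_{\rm clip}\in(0,\infty]$, and $e_0\ne0$, Eq. 1 satisfies*

$$
\|e_t\|\le\theta^L\|e_0\|\prod_{k<t}(1-\nu_k),\qquad
\nu_k=\min\Bigl\{\frac{(1-\mu)\alpha_k}\kappa,\ 2-(1+\mu)\alpha_k,\ \frac{(1-\mu)\epsilon_{\rm clip}}{2\theta^L\|e_0\|}\Bigr\}.
$$

*Hence $q_t\to q^\dagger$ for all nonnegative steps with $\sum_t\alpha_t=\infty$ and $\limsup_t\alpha_t<2$. For constant $\alpha\in(0,1]$ and $\varepsilon<1$,*

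$$
T_\varepsilon\le\Bigl\lceil\frac{2\kappa}\alpha\Bigl(L\log(2+3x)+\log\frac1\varepsilon\Bigr)\Bigr\rceil.
$$

*In (ii) and (iii), traces are truncated at $D\ge1$.*

*(ii) If $\beta>0$ and $0<\alpha<2$, the overshoot is unbounded over DAGs of depth $D+1$, even when every record retrieves one memory.*

*(iii) Fix an integer $K$ with $x>1$, and $\alpha\in(0,1]$. For each $L\ge2D$ there is a DAG of depth $L$ with $n=K(L+1)$ and $n_u=|A_j|=K$ whose overshoot is at least $b^{\lfloor(L-D)/(D+1)\rfloor}$, where $b>1$ does not depend on $L$. If $x\ge2$ and $\varepsilon\le1/4$, this DAG also satisfies*

$$
T_\varepsilon\ge c_D\frac\kappa\alpha\Bigl(L\log x+\log\frac1\varepsilon\Bigr),
$$

*where $c_D>0$ depends only on $D$.*

**Proof.** *(i)* Put $\Lambda=\beta D_n$. Since $B=D_nP$,

$$
C^{-1}WD_n=\Omega U,\quad U=\sum_{d\in\mathcal L}(P\Lambda)^d,\qquad H=\Omega(I+V),\quad V=U(I-\gamma P)-I.\tag{8}
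$$

Let $\ell(u)$ be the length of the longest nonterminal path from $u$, and define $\|v\|_\theta=\max_u\theta^{-\ell(u)}|v_u|$. Then $\|v\|_\theta\le\|v\|\le\theta^L\|v\|_\theta$ and $\|P\|_\theta\le1/\theta$. Thus

$$
\|V\|_\theta\le\frac{1+\gamma/\theta}{1-x/\theta}-1=\frac{x+\gamma}{\theta-x}\le\mu.
$$

For $\mathcal L=\{0,\dots,d\}$, write $V_d$ for $V$. We have $V_0=-\gamma P$ and $V_d=P(\Lambda-\gamma I+\Lambda V_{d-1})$. Whenever $\|V_{d-1}\|_\theta\le f\le1$, it follows that

$$
\|V_d\|_\theta\le\frac1\theta\max_{0\le y\le x}(|y-\gamma|+yf)\le\frac{\max\{\gamma,(1+f)x-\gamma\}}\theta.\tag{9}
$$

Induction gives $\|V_D\|_\theta\le\mu$ under the weaker condition on $\theta$.

Suppose that $\|e_t\|_\theta\le\|e_0\|$. Then $\|(I+V)e_t\|\le2\theta^L\|e_0\|$. Clipping only shortens a step, so for each $i$,

$$
e_{t+1,i}=(1-c)e_{t,i}-c(Ve_t)_i\quad\text{for some}\quad
\min\Bigl\{\frac{\alpha_t}\kappa,\frac{\epsilon_{\rm clip}}{2\theta^L\|e_0\|}\Bigr\}\le c\le\alpha_t.
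$$

Now $|1-c|+c\mu=\max\{1-(1-\mu)c,\ (1+\mu)c-1\}\le1-\nu_t$. Hence $\|e_{t+1}\|_\theta\le(1-\nu_t)\|e_t\|_\theta$, and the bound follows by induction.

For convergence, discard finitely many steps and choose $\mu$ with $(1+\mu)\sup_t\alpha_t<2$. Then $\sum_t\nu_t=\infty$. For the settling time, take $\mu=1/2$ and $\theta=2+3x$.

*(ii)* Take a chain $0\to1\to\dots\to D+1$. Attach terminal children so that $n_l=1$ for $l<D$, $n_D=K'$, and $n_{D+1}=J$. Start from the unit error at vertex $D$. The error at $D+1$ stays zero, so only the block of $H$ indexed by $0,\dots,D$ matters.

The corresponding block of $CH$ does not depend on $J$. Moreover, $N_l\ge J$ for $1\le l\le D$, whereas $N_0=D+K'$. As $J\to\infty$, rows $1,\dots,D$ of the block tend to zero, while

$$
H_{00}=1/N_0,\qquad H_{0D}=\beta^{D-1}(\beta K'-\gamma)/N_0.
$$

For each fixed $t$, therefore,

$$
e_{t,0}\longrightarrow-\beta^{D-1}(\beta K'-\gamma)\bigl(1-(1-\alpha/N_0)^t\bigr).
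$$

Choosing $K'$, then $t$, then $J$ large proves (ii).

*(iii)* Use layers $0,\dots,L+1$ of $K$ memories each. Every memory in layer $l+1$ is created by retrieving all of layer $l$. Put $m=L-D$. On layers $0,\dots,m$ we have $N_u/n_u=\kappa=\sum_{d=0}^DK^d$. Since $K\ge2$, the number $a=\alpha/\kappa$ is at most $1/2$.

Consider errors that are constant on layers and vanish beyond layer $m$. On this invariant subspace, $I-\alpha H$ is the following polynomial in the shift $(e_l)\mapsto(e_{l+1})$:

$$
g(z)=1-a(1-\gamma z)\sum_{d=0}^D(xz)^d.
$$

Writing $F(z)=g(z)^t=\sum_lF_lz^l$, we obtain

$$
\|(I-\alpha H)^t\|\ge\sum_{l=0}^m|F_l|.\tag{10}
$$

The point $z_0=x^{-1}\exp(2\pi\mathrm i/(D+1))$ lies in the open unit disk and satisfies $g(z_0)=1$. By the open mapping theorem, there is $z_1$ with $|z_1|<1$ and $b:=|g(z_1)|>1$. If $(D+1)t\le m$, Eq. 10 includes every coefficient of $F$, so its right side is at least $|F(z_1)|=b^t$. This proves the overshoot bound.

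Now assume $x\ge2$ and $\varepsilon\le1/4$. We derive three lower bounds on $T_\varepsilon$.

First, $F_0=(1-a)^t\ge\exp(-2at)$, so $T_\varepsilon\ge\log(1/\varepsilon)/(2a)$.

Second, $\sum_l|F_l|(2/x)^l\le(1+2^{D+2}a)^t$. If $at\le2^{-D-3}m$, this gives

$$
\sum_{l>m}|F_l|x^{-l}\le2^{-m-1}\exp(m/2)\le1/2.
$$

As $F(z_0)=1$, the right side of Eq. 10 is then at least $1/2$. Hence $T_\varepsilon\ge2^{-D-3}m/a$.

Third, suppose that $at\ge32m$. The coefficients of $g$ satisfy $0<g_0<1$, $|g_1|=a(x-\gamma)\ge ax/2$, and $|g_d|\le|g_1|x^{d-1}$ for $d\ge1$. Comparing coefficients in $gF'=tg'F$ gives

$$
lg_0F_l=\sum_{d=1}^l(td-l+d)g_dF_{l-d}.
$$

We show by induction that $|F_l|\ge8x|F_{l-1}|$ for $1\le l\le m$. By the induction hypothesis, the terms with $d\ge2$ have total magnitude at most

$$
t|g_1||F_{l-1}|\sum_{d\ge2}d\,8^{1-d}\le\tfrac13t|g_1||F_{l-1}|.
$$

Since $t\ge64m$, the term with $d=1$ has magnitude at least $\frac56t|g_1||F_{l-1}|$. Thus $|F_l|\ge\frac{atx}{4m}|F_{l-1}|\ge8x|F_{l-1}|$, as required. It follows that $|F_m|\ge(8x)^m\exp(-2at)$.

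When $\log x\ge66$, the choice $t=\lfloor m\log x/(2a)\rfloor$ satisfies $at\ge32m$ and gives $|F_m|\ge1$. Hence $T_\varepsilon\ge m\log x/(2a)$. When $\log x<66$, the second bound already has this order, with a constant depending only on $D$. Combining with the first bound and $m\ge L/2$ completes the proof. $\square$

**Remark.** Part (i) contains the deterministic convergence statement of Liao et al. It adds a rate, allows clipping, and does not require square-summable steps.

### A.4 Growing Provenance DAGs

Start from a finite store. Before each sweep, an arbitrary rule appends finitely many records, and this rule may depend on all past values. A new memory receives the mean current value of its parents, or a constant $Q_0$ if it has none. Eq. 1 is then applied to the current buffer, with traces truncated at $D\ge1$. A memory keeps its initial value while it is terminal.

Assume that each memory is retrieved at most $K$ times in total, where $K$ is an integer. Let $\mathcal G_\infty$ be the union of all the DAGs.

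**Theorem 3 (Convergence and divergence under growth).**

*(i) Suppose that $x<(1+\gamma)/2$, or that $D=1$ and $x<1$. Let $\alpha_t\in[0,1]$, $\sum_t\alpha_t=\infty$, and $\epsilon_{\rm clip}\in(0,\infty]$. The values are bounded uniformly over memories and time. They converge coordinatewise to the unique bounded Bellman solution on $\mathcal G_\infty$.*

*(ii) Suppose that $x>1$. For every constant $\alpha\in(0,1]$, some growth schedule with rewards in $\{0,1\}$ makes the unclipped value of an initial memory unbounded.*

**Proof.** *(i)* Include terminal memories as coordinates, with zero rows in $P$ and zero entries in $\Lambda$. Let $\tilde r_u$ be the mean reward of the records that retrieve $u$, and zero for terminal $u$. By Eq. 8, a sweep moves each nonterminal $q_i$ toward

$$
\Phi_i(q)=(U\tilde r-V_Dq)_i,
$$

and the new value is a convex combination of $q_i$ and $\Phi_i(q)$.

Eq. 9 with $\theta=1$ gives $\|V_D\|\le\mu<1$ on every intermediate graph. In the first case, take $\mu=\max\{\gamma,(x-\gamma)/(1-x)\}$. In the second, take $\mu=\max\{\gamma,(1+\gamma)x-\gamma\}$. Both sweeps and initializations therefore preserve the bound

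$$
\|q\|\le Z:=\max\Bigl\{\|q_0\|,\ |Q_0|,\ \frac{R_{\max}}{(1-x)(1-\mu)}\Bigr\}.
$$

In particular, the terminal scores of $\mathcal G_\infty$ are bounded. Its Bellman operator is a $\gamma$-contraction on bounded vectors, so it has a unique bounded fixed point $q^\dagger$.

Let $E=\sup_u\limsup_t|q_{t,u}-q^\dagger_u|<\infty$. Terminal vertices of $\mathcal G_\infty$ contribute zero. Fix a nonterminal $i$. Its update involves only the finitely many descendants within distance $D+1$, so $\Phi_i$ and $a_i$ eventually stop changing. From then on $\Phi_i(q^\dagger)=q_i^\dagger$, and hence

$$
\limsup_t|\Phi_i(q_t)-q_i^\dagger|\le\mu E.
$$

The convex weight on $\Phi_i(q_t)$ is at least $\min\{\alpha_ta_i,\epsilon_{\rm clip}/(2Z)\}$, and these weights have infinite sum. Thus $\limsup_t|q_{t,i}-q_i^\dagger|\le\mu E$. Taking the supremum over $i$ gives $E\le\mu E$, so $E=0$.

*(ii)* Build the layered graph of Theorem 2 in stages, starting from $K$ memories of equal value. All records that retrieve layer $l$ receive the same reward $R^{(l)}$, so the values remain constant on layers.

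Suppose that the rewards with $l<l_0$ have been fixed. Append layers until $L\ge l_0+(D+1)t$, and perform $t$ sweeps. The initial values of the new layers do not depend on the new rewards. Each sweep looks at most $D+1$ layers ahead, so only updates on layers $l\le L-D$ influence the final value of layer zero. That value is affine in the new rewards, and the coefficient of $R^{(l)}$ is the coefficient of $z^l$ in the polynomial

$$
\Psi_t(z)=a\sum_{d=0}^D(xz)^d\sum_{k<t}g(z)^k=\frac{1-g(z)^t}{1-\gamma z}.
$$

Since $|z_1|<1$ and $|\Psi_t(z_1)|\to\infty$, the sum of the absolute coefficients tends to infinity. Since $|g|<1$ on a small circle around zero, Cauchy's estimate bounds the first $l_0$ coefficients uniformly in $t$. The absolute sum over $l\ge l_0$ therefore tends to infinity.

This sum is the diameter of the set of values attainable with new rewards in $\{0,1\}$. At stage $j$ we can thus choose $t$ and the rewards so that layer zero exceeds $j$ in absolute value. $\square$

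### A.5 Sampled Replay

Liao et al. normalize a sampled epoch by the path counts of that epoch. We compare this with an update that keeps the full-buffer counts:

$$
q_{t+1}=q_t+\alpha C^{-1}WD_n\tilde\delta_t,\qquad
\tilde\delta_{t,u}=\frac1{n_u}\sum_{j:u\in A_j}w_{t,j}\bigl(R_j+\gamma v_{c_j}(q_t)-q_{t,u}\bigr).\tag{11}
$$

Here $q_0$ is deterministic, $p\in(0,1]$, $0\le w_{t,j}\le1/p$, and $\mathbb E[w_{t,j}\mid\mathcal F_t]=1$, where $\mathcal F_t$ is the history. For example, $w_{t,j}$ may be an inclusion indicator divided by its conditional probability, provided that this probability is at least $p$. The sampling law may depend on the history, and the weights within an epoch may be dependent.

**Theorem 4 (Bias and finite-sample convergence).**

*(i) Let $\beta>0$ and $1\in\mathcal L$. For every integer $J\ge1$ there is a buffer with $n=3$, $R_{\max}=1$, and $q^\dagger=0$ on which epoch-normalized MemQ, with independent uniform single-record epochs, has a unique mean equilibrium of norm $\beta J/2$.*

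*(ii) Let $M=M_\gamma$ for complete traces, and $M=12(2+3x)^{2L}$ otherwise. Fix $T\ge1$ and $\delta\in(0,1/2)$, and put*

$$
\iota=\log\frac{2nT}\delta,\qquad E=\|e_0\|+\max\Bigl\{G_{\max},\frac{R_{\max}}{1-\gamma}\Bigr\}.
$$

*If $0<\alpha\le p/(196M^2\iota)$, then with probability at least $1-\delta$, Eq. 11 satisfies*

$$
\|e_t\|\le2M\Bigl(1-\frac{\eta\alpha}\kappa\Bigr)^t\|e_0\|+14M^2E\sqrt{\frac{\alpha\iota}p}\qquad\text{for all }t\le T.
$$

**Proof.** *(i)* Two zero-reward records retrieve memory 1 and create memories 2 and 3. Add $J$ records retrieving $\{2\}$ with reward $1$, $J$ retrieving $\{3\}$ with reward $1$, and $J$ retrieving $\{2,3\}$ with reward $-1$. Their children are terminal with score zero. Then $q^\dagger=0$.

The mean equations for memories 2 and 3 force $q_2=q_3=0$. At such a point, each of the $2J$ positive records contributes $\beta$ to memory 1. Each of the $J$ negative records has two paths to memory 1 and contributes $-2\beta/2=-\beta$. The two initial records contribute $-q_1$ each. The mean update vanishes exactly when $q_1=\beta J/2$.

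*(ii)* The error follows Eq. 3 with the martingale differences $\zeta_t=\tilde\delta_t-\bar\delta(q_t)$. Since $\alpha\le1$, we have $r=1-\eta\alpha/\kappa$. We first show that, for some deterministic substochastic matrix $\Xi$,

$$
\|e_t\|\le2Mr^t\|e_0\|+M\max_{k\le t}\|\xi_k\|,\qquad
\xi_k=\sum_{j<k}\alpha\Omega(I-\alpha\Omega)^{k-1-j}\,\Xi\zeta_j.\tag{12}
$$

For complete traces, this follows from Theorem 1(iii) with $\Xi=I$.

Otherwise take $\theta=2+3x$, so that $\|V\|_\theta\le1/2$ and $\|U\|\le\sum_{d\le L}x^d\le\theta^L$. Set $\Xi=\theta^{-L}U$ and $y_k=(I-\alpha\Omega)^ke_0+\theta^L\xi_k$. The difference $d_k=e_k-y_k$ satisfies $d_0=0$ and

$$
d_{k+1}=(I-\alpha\Omega)d_k-\alpha\Omega V(d_k+y_k).
$$

With $\bar y=\max_{k\le t}r^{-k}\|y_k\|$, induction gives $\|d_k\|_\theta\le2r^k\bar y$ for $k\le t$, because $2(1-\alpha a_i)+\frac32\alpha a_i\le2r$. Hence $\|e_t\|\le3\theta^Lr^t\bar y$, which implies Eq. 12.

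Let $\tau$ be the first time at which $\|e_t\|>3ME$. Backward induction on the DAG gives $\|q^\dagger\|\le E-\|e_0\|$. Before time $\tau$, every TD error is therefore bounded by $2E+6ME\le\Delta:=7ME$.

Consequently $|(\Xi\tilde\delta_t)_i|\le\Delta\bar w$, where $\bar w$ is a combination of the $w_{t,j}$ with deterministic nonnegative coefficients summing to at most one. Since $\bar w\le1/p$ and $\mathbb E[\bar w\mid\mathcal F_t]\le1$, the variable $\mathbf 1\{t<\tau\}(\Xi\zeta_t)_i$ is bounded by $2\Delta/p$ and has conditional variance at most $\Delta^2/p$.

The coefficients $\alpha a_i(1-\alpha a_i)^j$ are at most $\alpha$, and their squares sum to at most $\alpha$. Apply Freedman's inequality to the stopped sum for each coordinate and each $1\le k\le T$. By a union bound, with probability at least $1-\delta$,

$$
\|\xi_k\|\le\Delta\Bigl(\sqrt{\frac{2\alpha\iota}p}+\frac{4\alpha\iota}{3p}\Bigr)\le14ME\sqrt{\frac{\alpha\iota}p}\qquad\text{for all }k\le\min\{\tau,T\}.
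$$

On this event, Eq. 12 proves the asserted bound through time $\min\{\tau,T\}$. The step-size condition makes that bound at most $3ME$, so $\tau>T$. $\square$

**Remark.** By the stochastic part of the theorem of Liao et al., the equilibrium in (i) is the almost-sure limit of their update under Robbins–Monro steps. Its distance from $q^\dagger$ thus admits no bound in terms of $n$, $\gamma$, $\lambda$, and the reward range alone.

### A.6 Computational Complexity

Complete traces do not require path enumeration. The numerator $h=WD_n\bar\delta$ satisfies $h_u=n_u\bar\delta_u+\beta\sum_cB_{uc}h_c$, and the counts satisfy Eq. 4. One pass from the newest memory to the oldest computes both in $O(\sum_j|A_j|)$ arithmetic operations. The counts themselves may be exponentially large in $L$, which is also the source of a large $\kappa$.
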